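# What Can a Conjugate Likelihood Observe? Evidence in Bayesian Submodular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-supermodular prior remains log-supermodular when multiplied by a log-supermodular likelihood. The likelihoods of the outcomes of an experiment, however, must also sum to one. We ask which experiments meet both requirements, and find that they are far more rigid than general log-supermodular functions. An experiment with $k$ outcomes can depend on at most $2(k-1)$ variables, and this is sharp. Under any product prior, the posterior marginals alone carry at least half of the information in the data. This rigidity yields guarantees for variational inference that involve neither curvature nor the order of the interactions. Under the uniform prior on $n$ variables, evidence worth $k\ll n$ bits causes an expected L-FIELD error of at most $(\frac12+o(1))\,k\log(n/k)$, and the constant $\frac12$ is optimal. We extend the bound to correlated priors and to the marginals, and prove a tight square-root relation between the MAP error and the Bayes error.

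## 1 Introduction

Submodular functions define probabilistic models with high-order interactions in which useful computations remain tractable. Djolonga and Krause [1] introduced the variational scheme L-FIELD for these models. They also pointed out the closure property that makes them suitable for Bayesian reasoning: if the prior and the likelihood of every outcome are log-supermodular, then so is the posterior, and likewise in the log-submodular case.

This suggests that observation models can be as rich as priors. But the likelihoods must sum to one over the outcomes, for each value of the hidden set. Dividing a family of log-supermodular functions by its sum generally destroys log-supermodularity. We therefore ask *what a normalized log-supermodular likelihood can observe*. Such likelihoods can couple all the variables, but we show that they must pay for these couplings with information about individual variables. Log-submodular likelihoods face no such restriction.

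**Previous work.** Wellman and Henrion [3] showed that log-supermodularity of the likelihood in two independent causes decides whether a given outcome correlates them positively or lets one explain the other away. We impose this condition on all outcomes at once, and we know of no earlier study of the resulting constraints. The closest relative of our first theorem is Tarsi's lemma [4], by which a partition of the cube into $k$ *subcubes* involves at most $k-1$ coordinates. Our second theorem bounds the quantity known as whole-minus-sum synergy [5].

The guarantees for L-FIELD in [1] scale with the range of the submodular function. Later work identified its error with a Rényi divergence [2] and gave a tighter perturbation bound [6]. Liu and Yin [7] recently approximated general log-supermodular partition functions in time $\exp(\tilde O(n^{1/3}))$. These results treat one fixed distribution, and do not use the fact that it is a posterior.

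**Our contributions.** For normalized log-supermodular likelihoods:

- We determine exactly how many variables an experiment with $k$ outcomes can depend on.
- We show that, under a product prior, the posterior marginals retain at least half of the information in the data.
- We bound the expected error of L-FIELD and of its marginals in terms of that information, with the optimal leading constant for the partition function under the uniform prior.
- We bound the Hamming error of the MAP estimate by a multiple of the square root of the Bayes error, and show that the square root is necessary.

All proofs are in the appendix.

## 2 Log-supermodular distributions and L-FIELD

Let $V=\{1,\dots,n\}$. A function $w:2^V\to[0,\infty)$ is *log-supermodular* if
$$w(A\cup B)\,w(A\cap B)\ge w(A)\,w(B)\quad\text{for all }A,B\subseteq V,$$
and *log-submodular* if the reverse inequality holds. Zeros are allowed. We write $\mathbf S$ for a random set and put $X_i=[i\in\mathbf S]$. We use two classical facts about a log-supermodular distribution. Increasing functions of $\mathbf S$ have non-negative covariance (the FKG inequality [8]), and the law of $\mathbf S\cap T$ is log-supermodular for every $T$ [9].

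For $\mu(A)=e^{-F(A)}/\mathcal Z$ with $F$ submodular, L-FIELD bounds $\log\mathcal Z$ from above using the best modular lower bound on $F$. By [1, Lemma 2] and [2, §5], the excess of this bound over $\log\mathcal Z$ is
$$\Delta(\mu)=\min_{Q\text{ product}}\ \max_{A:\,\mu(A)>0}\ \log\frac{\mu(A)}{Q(A)},\tag{1}$$
and the minimizing $Q$ gives the L-FIELD marginals. When $\mu$ has zeros, we take (1) as the definition.

Logarithms are natural. We write $\mathbb H$ for entropy, $h$ for binary entropy, $\mathrm{kl}(q\|p)$ for the divergence between Bernoulli laws, and $u(q)=q(1-q)$.

## 3 Conjugate observation models

Which experiments keep us inside the model class? An *observation model* is a non-negative array $W(y\mid A)$, with $y$ in a finite set, such that $\sum_yW(y\mid A)=1$ for every $A$.

**Definition 1.** *The model $W$ is* conjugate *if $W(y\mid\cdot)$ is log-supermodular for every $y$.*

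Equivalently, every log-supermodular prior has only log-supermodular posteriors. For necessity, take the uniform prior.

**Examples of conjugate models.** Independent noisy readings of the $X_i$ are conjugate. So is reporting which part of a partition of $2^V$ contains $A$, provided each part is a sublattice. A high-order example is to draw an element from $A$ or an outside option $0$, with positive weights $v_y$:
$$W(y\mid A)=\frac{v_y\,[y\in A\cup\{0\}]}{v_0+\sum_{i\in A}v_i}.$$
This is multinomial logit choice from a hidden consideration set, and a variant of the size principle in concept learning [10]. Repeating conjugate experiments, even adaptively, gives a conjugate experiment.

**The quantities of interest.** Let $\mathbf S$ have a log-supermodular prior $P$ with marginals $p_i\in(0,1)$, and draw $Y$ from $W(\cdot\mid\mathbf S)$. Write $P_Y$ for the posterior and $q_i=q_i(Y)$ for its marginals. We compare the total and the marginal information,
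$$I=I(\mathbf S;Y),\qquad J=\sum_iI(X_i;Y)=\sum_i\mathbb E\,\mathrm{kl}(q_i\|p_i).$$

A single outcome is unconstrained. Given a log-supermodular $\mu$, report a special symbol with probability $\mu(A)$ and otherwise reveal $A$. Under the uniform prior, that symbol has posterior $\mu$. The constraints below therefore concern all the outcomes together.

## 4 How many variables can be observed?

Call $i$ *relevant* if $W(\cdot\mid A\cup\{i\})\ne W(\cdot\mid A)$ for some $A$. The *rank* of $W$ is its rank as a matrix, which is at most the number of outcomes.

**Theorem 1.** *A conjugate model of rank $r$ has at most $2(r-1)$ relevant elements.*

Thus no yes/no test that depends on three or more variables is conjugate, however noisy it is. As a combinatorial special case, a partition of $2^V$ into $k$ sublattices involves at most $2(k-1)$ elements.

## 5 Factorized posteriors and mutual information

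With many outcomes, the posterior can couple all the variables. How much can these couplings matter? Under a product prior, $I$ is the expected improvement in the log-probability of $\mathbf S$ when the posterior replaces the prior. The improvement from using only the product of the posterior marginals is $J$.

**Theorem 2.** *For every conjugate model and every product prior,*
$$J\le I\le 2J.$$

The first inequality is standard. The second is uniform in the dimension, the bias of the prior and the order of the interactions. Without conjugacy no such bound exists: under the uniform prior with $n\ge2$, the parity of $|\mathbf S|$ has $J=0$ and $I=\log2$.

## 6 Information-dependent approximation bounds

Can conjugate evidence make L-FIELD inaccurate? Theorem 2 does not settle this, because (1) is a maximum over all sets, including extremely unlikely ones. Nevertheless, we lose only a logarithmic factor.

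**Theorem 3.** *Let $W$ be conjugate.*

*(a) If $P$ is log-supermodular with all marginals in $[\tau,1-\tau]$, then*
$$\mathbb E\,\Delta(P_Y)\le C_\tau\Big(\Delta(P)+J\log\frac nJ\Big),$$
*where $C_\tau$ depends only on $\tau>0$, and the last term is zero when $J=0$.*

*(b) If $P$ is uniform and $J\le k\log2$ with $k>0$, then, as $n/k\to\infty$,*
$$\mathbb E\,\Delta(P_Y)\le\frac k2\log\frac nk+O\Big(k\Big(\log\log\frac nk\Big)^2\Big),$$
*with an absolute implied constant.*

Part (a) includes every cut prior, since its marginals equal $\frac12$. Part (b) applies whenever $Y$ carries at most $k$ bits about $\mathbf S$. Both bounds transfer to the marginals without the square root that Pinsker's inequality would introduce.

**Lemma 1.** *If $\mu$ is log-supermodular with marginals $\mathbf q$ and L-FIELD marginals $\mathbf z$, then $\|\mathbf q-\mathbf z\|_1\le2\Delta(\mu)$.*

For example, suppose the evidence moves the marginals of the uniform prior by a small amount $\eta$ in root mean square. Then $J\le4n\eta^2$, so the expected error of the L-FIELD marginals is $O(\eta^2\log(1/\eta))$ per variable. In this sense L-FIELD is exact to first order.

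For strong evidence we consider the MAP estimate, which can be obtained by thresholding the L-FIELD marginals [2]. The key fact is that small marginal variances force a heavy mode.

**Lemma 2.** *A log-supermodular $\mu$ with marginals $\mathbf q$ satisfies $\max_A\mu(A)\ge6^{-3\sum_iu(q_i)}$.*

**Theorem 4.** *Let $W$ be conjugate and let $P$ be a product prior. Let $\delta=\frac1n\sum_i\mathbb E\min(q_i,1-q_i)$ be the smallest expected fraction of errors of any estimator. Every MAP estimator $\hat A(Y)$ satisfies*
$$\tfrac1n\,\mathbb E\,|\mathbf S\triangle\hat A(Y)|\le\sqrt{3\delta\log6}\le2.32\sqrt\delta.$$

## 7 Extremal examples

We address two questions by explicit constructions: (1) How tight are the bounds? (2) Do log-submodular likelihoods behave similarly? The prior is uniform throughout.

**Log-supermodular: Tightness.**

**Proposition 1.** *There are conjugate models with each of the following properties.*

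*(a) For every $k\ge2$: there are $k$ outcomes, strictly positive likelihoods and $2(k-1)$ relevant elements.*

*(b) The ratio $I/J$ is arbitrarily close to $1+\log2>1.69$.*

*(c) For all integers $1\le k\le n$: $I\le k\log2$, and $\Delta(P_y)\ge\frac k2\log\frac n{87k}$ for every outcome $y$.*

*(d) For every fixed $\alpha\in(0,\frac12)$, as $n\to\infty$: $\delta\le\alpha^2/2+o(1)$, and every MAP estimator errs on an expected fraction at least $\alpha/4-o(1)$.*

Hence Theorem 1 is exact, Theorem 3(b) has the right leading constant, and Theorem 4 has the right exponent. The model in (c) simply shows $k$ random examples from the hidden set, padded with dummy items.

**Log-submodular: No rigidity.** The closure property is the same for both classes, but Theorems 1–3 fail in the log-submodular case.

**Proposition 2.** *There is a model with log-submodular likelihoods, two outcomes and $n$ relevant elements. There is another with $J\le1$ and $\mathbb E\,\Delta(P_Y)\ge I-J\ge n\log2-\log n-1$.*

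## 8 Conclusion

Normalization turns log-supermodular conjugacy into a strong structural assumption. It limits what an experiment can depend on, and it ties posterior dependence to the movement of the marginals. This gives a reason for factorized approximations to work on well-specified posteriors, even with high-order likelihoods. We have not determined the best constant in Theorem 2, which lies between $1+\log2$ and $2$, nor whether the dependence on $\tau$ in Theorem 3(a) is necessary.

# Appendix

## A Proof for the number of relevant elements

We use the classical fact [11] that $\mathbb R^d$ contains at most $2d$ non-zero vectors with pairwise non-positive inner products. To see it, project along one of the vectors. The inner products among the others do not increase, and at most one of the others becomes zero. Induction on $d$ finishes the argument.

*Proof of Theorem 1.* Discard outcomes whose likelihood vanishes identically. Under the product prior with marginals $\mathbf p\in(0,1)^n$, the probability of $y$ is a positive multilinear polynomial $f_y(\mathbf p)$. Bayes' rule gives
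$$q_i(y)-p_i=u(p_i)\,\frac{\partial_if_y(\mathbf p)}{f_y(\mathbf p)}.\tag{2}$$
If $i$ is relevant, then $\partial_if_y$ is a non-zero polynomial for some $y$. We can therefore choose $\mathbf p$ so that $Z_i=q_i(Y)-p_i$ is a non-zero random variable for every relevant $i$.

The vector $(\partial_if_y(\mathbf p))_y$ lies in the $r$-dimensional span of the vectors $W(\cdot\mid A)$. Its entries sum to zero, whereas theirs sum to one. By (2), the $Z_i$ span a space of dimension at most $r-1$.

For $i\ne j$, the law of total covariance gives
$$0=\mathrm{Cov}_P(X_i,X_j)=\mathbb E\,\mathrm{Cov}_{P_Y}(X_i,X_j)+\mathbb E[Z_iZ_j].$$
By FKG, $\mathbb E[Z_iZ_j]\le0$. The fact above now applies with $d=r-1$. $\square$

## B Proofs for factorized posteriors

Define $L(p)=\frac1{1-2p}\log\frac{1-p}p$, with $L(\frac12)=2$. This function is symmetric about $\frac12$ and decreases continuously from $\infty$ to $2$ on $(0,\frac12]$. The next lemma strengthens the inequality $\mathrm{kl}(q\|p)\ge L(p)(q-p)^2$ of [12]. We write $x_+=\max(x,0)$.

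**Lemma 3.** *For $p\in(0,1)$, $q\in[0,1]$ and $\lambda=L(p)$,*
$$\big(h(q)-2\lambda u(q)\big)_+\le\mathrm{kl}(q\|p)-\lambda(q-p)^2.$$

*Proof.* By symmetry assume $p\le\frac12$. Let $c(\lambda)=\max_x\{h(x)-\lambda u(x)\}$. The derivative of the maximand is $(1-2x)(L(x)-\lambda)$, so $x=p$ is a maximizer. Hence
$$c(\lambda)=-\log(1-p)-\lambda p^2\le p+p^2-2p^2=u(p).\tag{3}$$
Choose $p'\le\frac12$ with $L(p')=3\lambda/2$. Using $\lambda\ge2$ and (3) at $p'$,
$$c(\lambda)\ge h(p')-\lambda u(p')=c(3\lambda/2)+\tfrac\lambda2u(p')\ge2c(3\lambda/2)\ge2h(q)-3\lambda u(q).\tag{4}$$
Since $\mathrm{kl}(q\|p)=h(p)+\lambda(1-2p)(q-p)-h(q)$, we have
$$\mathrm{kl}(q\|p)-\lambda(q-p)^2=c(\lambda)+\lambda u(q)-h(q).$$
The right side is non-negative by the definition of $c$. It is at least $h(q)-2\lambda u(q)$ by (4). $\square$

For a distribution $\mu$ with marginals $\mathbf q$, let $\mathrm{TC}(\mu)=\sum_ih(q_i)-\mathbb H[\mu]$ be its total correlation.

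**Lemma 4.** *If $\mu$ is log-supermodular and $\lambda_1\ge\dots\ge\lambda_n\ge0$, then*
$$\mathrm{TC}(\mu)\le\sum_{i\ne j}\sqrt{\lambda_i\lambda_j}\,\mathrm{Cov}_\mu(X_i,X_j)+\sum_j\big(h(q_j)-2\lambda_ju(q_j)\big)_+.$$

*Proof.* By the chain rule, $\mathrm{TC}(\mu)=\sum_j\mathbb E_\mu\mathrm{kl}(r_j\|q_j)$, where $r_j=\mu(X_j=1\mid X_1,\dots,X_{j-1})$. Terms with $q_j\in\{0,1\}$ vanish. For any other $j$, drop the index and put
$$d=\mathbb E_\mu(r-q)_+=\mathbb E_\mu(q-r)_+.$$
Since $(r-q)_+\le(1-q)r$, we have $d\le u(q)$. Convexity in $r$ gives
$$\mathrm{kl}(r\|q)\le\frac{(r-q)_+}{1-q}\log\frac1q+\frac{(q-r)_+}q\log\frac1{1-q}.$$
Therefore
$$\mathbb E_\mu\mathrm{kl}(r\|q)\le d\,\frac{h(q)}{u(q)}\le2\lambda_jd+\big(h(q)-2\lambda_ju(q)\big)_+.$$

We bound $d$ by Newman's comparison argument [13]. The indicator $\phi=[r>q]$, set to zero on null patterns, is a $\{0,1\}$-valued function of $X_1,\dots,X_{j-1}$. So $\sum_{i<j}X_i-\phi$ is increasing, and FKG gives
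$$d=\mathrm{Cov}_\mu(X_j,\phi)\le\sum_{i<j}\mathrm{Cov}_\mu(X_i,X_j).$$
These covariances are non-negative, and $\lambda_j\le\sqrt{\lambda_i\lambda_j}$ for $i<j$. Summing over $j$ proves the claim. $\square$

*Proof of Theorem 2.* For a product prior, $I-J=\mathbb E\,\mathrm{TC}(P_Y)\ge0$. Put $\lambda_i=L(p_i)$, and relabel so that these numbers are non-increasing. The statistic $Z=\sum_i\sqrt{\lambda_i}X_i$ satisfies $\mathbb E\,\mathrm{Var}_{P_Y}Z\le\mathrm{Var}_PZ$. Expanding both sides yields
$$\mathbb E\sum_{i\ne j}\sqrt{\lambda_i\lambda_j}\,\mathrm{Cov}_{P_Y}(X_i,X_j)\le\sum_i\lambda_i\big(u(p_i)-\mathbb E\,u(q_i)\big)=\sum_i\lambda_i\,\mathbb E(q_i-p_i)^2.$$
Apply Lemma 4 to $P_Y$, bound its last sum by Lemma 3, and average over $Y$. The quadratic terms cancel, leaving $\mathbb E\,\mathrm{TC}(P_Y)\le J$. $\square$

## C Proofs for the approximation bounds

We use Hoeffding's lemma: $\log\mathbb Ee^Z\le\mathbb EZ+(b-a)^2/8$ when $Z\in[a,b]$.

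### C.1 The error of L-FIELD

*Proof of Lemma 1.* Let $T=\{i:q_i>z_i\}$. By FKG and (1),
$$\prod_{i\in T}q_i\le\mu(\mathbf S\supseteq T)\le e^{\Delta(\mu)}\prod_{i\in T}z_i.$$
Thus $\sum_{i\in T}(q_i-z_i)\le\sum_{i\in T}\log(q_i/z_i)\le\Delta(\mu)$. The same argument for the complement of $\mathbf S$ handles the indices with $q_i<z_i$. $\square$

For a log-supermodular $\mu$ with marginals $\mathbf q$, define
$$\gamma^+_\mu(T)=\log\frac{\mu(\mathbf S\supseteq T)}{\prod_{i\in T}q_i},\qquad\gamma^-_\mu(T)=\log\frac{\mu(\mathbf S\cap T=\emptyset)}{\prod_{i\in T}(1-q_i)},\qquad\gamma_\mu=\gamma_\mu^++\gamma_\mu^-,$$
whenever the relevant denominators are positive. By FKG these quantities are finite. Moreover, adding $i$ to $T$ increases $\gamma_\mu^+$ by an amount in $[0,-\log q_i]$, and $\gamma_\mu^-$ by an amount in $[0,-\log(1-q_i)]$.

Fix $\rho\in(0,\frac12)$ and put
$$M=1+\log(1/\rho),\qquad U=\{i:\rho\le q_i\le1-\rho\}.$$
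On subsets of $U$, the increments of $\gamma_\mu$ lie in $[0,M]$. Let $R_\varepsilon\subseteq V$ omit each element independently with probability $\varepsilon$, and set $g_\mu(\varepsilon)=\mathbb E\,\gamma_\mu(U\cap R_\varepsilon)$. For $T\subseteq U$ we have $\gamma_\mu(T)\le\gamma_\mu(U\cap R_\varepsilon)+M|T\setminus R_\varepsilon|$, and hence
$$\gamma_\mu(T)\le g_\mu(\varepsilon)+\varepsilon M|T|.\tag{5}$$

We first bound $\Delta$ by these quantities for a fixed distribution, and then average over the evidence.

**Lemma 5.** *Every log-supermodular $\mu$ satisfies*
$$\Delta(\mu)\le|V\setminus U|\log2+\gamma_\mu(U),\tag{6}$$
$$\Delta(\mu)\le|V\setminus U|\log2+\tfrac12\gamma_\mu(U)+\sum_{i\in U}(q_i-\tfrac12)^2+M\int_0^1g_\mu(\varepsilon)\,d\varepsilon.\tag{7}$$

*Proof.* Fix an order $\sigma$ of $U$. Let $T$ be the set of predecessors of $i$, and let $a_i^\sigma,b_i^\sigma\ge0$ be the increments of $\gamma_\mu^+,\gamma_\mu^-$ when $i$ is added to $T$. The law $\mu'$ of $\mathbf S\cap(T\cup\{i\})$ is log-supermodular. So for $B\subseteq T$,
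$$\mu'(B\cup\{i\})\,\mu'(T)\le\mu'(T\cup\{i\})\,\mu'(B).$$
Whenever $\mu(\mathbf S\cap T=B)>0$, this gives
$$\mu(i\in\mathbf S\mid\mathbf S\cap T=B)\le\mu(i\in\mathbf S\mid\mathbf S\supseteq T)=q_ie^{a_i^\sigma}.$$
Symmetrically, $\mu(i\notin\mathbf S\mid\mathbf S\cap T=B)\le(1-q_i)e^{b_i^\sigma}$. By the chain rule,
$$\mu(A)\le\mu(\mathbf S\cap U=A\cap U)\le\prod_{i\in U\cap A}q_ie^{a_i}\prod_{i\in U\setminus A}(1-q_i)e^{b_i}$$
holds with $(\mathbf a,\mathbf b)=(\mathbf a^\sigma,\mathbf b^\sigma)$. Taking geometric means extends it to every convex combination of these pairs. Normalizing the right side over $A\subseteq V$ gives a product distribution, so
$$\Delta(\mu)\le|V\setminus U|\log2+\sum_{i\in U}\log\big(q_ie^{a_i}+(1-q_i)e^{b_i}\big).\tag{8}$$
Put $\mathbf s=\mathbf a+\mathbf b$. Then $s_i\in[0,M]$ and $\sum_is_i=\gamma_\mu(U)$. The $i$-th summand in (8) is at most $s_i$, which proves (6).

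By Hoeffding's lemma and $|a_i-b_i|\le s_i$, that summand is also at most
$$\tfrac12s_i+|q_i-\tfrac12|\,s_i+\tfrac18s_i^2\le\tfrac12s_i+(q_i-\tfrac12)^2+\tfrac38s_i^2.$$
As in Fujishige's minimum-norm base [14], choose the convex combination that minimizes $\|\mathbf s\|_2$. Optimality gives $\|\mathbf s\|_2^2\le\langle\mathbf s,\mathbf a^\sigma+\mathbf b^\sigma\rangle$ for every $\sigma$. Take $\sigma$ to sort $\mathbf s$ in decreasing order. Each level set $T_t=\{i:s_i>t\}$ is then an initial segment of $\sigma$. Applying (5) with $\varepsilon=t/M$,
$$\|\mathbf s\|_2^2\le\int_0^M\gamma_\mu(T_t)\,dt\le\int_0^M\big(g_\mu(t/M)+t|T_t|\big)\,dt=M\int_0^1g_\mu(\varepsilon)\,d\varepsilon+\tfrac12\|\mathbf s\|_2^2.$$
Thus $\|\mathbf s\|_2^2\le2M\int_0^1g_\mu$, and (7) follows. $\square$

From now on $\mu=P_Y$, so $U$ depends on $Y$. Let $K=\mathbb E|V\setminus U|$.

**Lemma 6.** *Under the assumptions of Theorem 3(a), for $0<\rho<\tau$ and $\varepsilon\in(0,1]$,*
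$$K\le\frac J{\mathrm{kl}(\rho\|\tau)},\qquad\mathbb E\,g_{P_Y}(\varepsilon)\le\gamma_P(V)+K\log\frac1\varepsilon+\frac{2M}\tau J.$$

*Proof.* Each $i\notin U$ has $\mathrm{kl}(q_i\|p_i)\ge\mathrm{kl}(\rho\|\tau)$, which proves the first claim.

For the second, take $R_\varepsilon$ independent of $Y$, and define
$$N=\{i:q_i<\rho\},\qquad T=R_\varepsilon\setminus N,\qquad\Lambda(y,B)=\frac{P_y(\mathbf S\supseteq B)}{P(\mathbf S\supseteq B)}.$$
Since $T\supseteq U\cap R_\varepsilon$,
$$\gamma^+_{P_Y}(U\cap R_\varepsilon)\le\gamma^+_{P_Y}(T)=\gamma_P^+(T)+\log\Lambda(Y,T)+\sum_{i\in T}\log\frac{p_i}{q_i}.\tag{9}$$
The first term on the right is at most $\gamma_P^+(V)$.

The second term is where normalization enters. Posteriors average to the prior, so $\mathbb E\,\Lambda(Y,B)=1$ for every fixed $B$. Given $Y$, the set $T$ has the law of $R_\varepsilon$ conditioned to avoid $N$, an event of probability $\varepsilon^{|N|}$. Therefore
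$$\mathbb E\big[\varepsilon^{|N|}\Lambda(Y,T)\big]\le\mathbb E\,\Lambda(Y,R_\varepsilon)=1.$$
Jensen's inequality gives $\mathbb E\log\Lambda(Y,T)\le\mathbb E|N|\log(1/\varepsilon)$.

For the third term, put $r=q_i/p_i$ and $\psi(r)=r\log r-r+1\ge0$. We claim that
$$r-1+[q_i\ge\rho]\log(1/r)\le M\psi(r)\le\frac M\tau\,\mathrm{kl}(q_i\|p_i),\tag{10}$$
where the logarithmic term is absent when $q_i<\rho$. The second inequality follows from $\mathrm{kl}(q\|p)=p\,\psi(\frac qp)+(1-p)\,\psi(\frac{1-q}{1-p})$. For the first there are three cases.

- If $q_i<\rho$, then $r<1$ and the left side is negative.
- If $r\ge1$, then $r-1-\log r\le\psi(r)$, since both sides vanish at $1$ and $1-1/r\le\log r$.
- Otherwise $r=e^{-x}$ with $0<x\le\log(1/\rho)$. The inequality $r-1-\log r\le(1+x)\psi(r)$ then rearranges to $2+2x+x^2\le2e^x$, which is true.

Since $\mathbb Er=1$ and $R_\varepsilon$ is independent of $Y$, (10) bounds the expectation of the third term of (9) by $MJ/\tau$.

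The same argument applies to $\gamma^-$, with $N$ replaced by $\{i:q_i>1-\rho\}$. Adding the two bounds proves the lemma. $\square$

*Proof of Theorem 3.* (a) Take $\rho=\tau/2$. Combining (5), (6) and Lemma 6,
$$\mathbb E\,\Delta(P_Y)\le\gamma_P(V)+K\log\frac2\varepsilon+\frac{2M}\tau J+\varepsilon Mn.$$
If $J=0$, then $K=0$ and we let $\varepsilon\to0$. Otherwise take $\varepsilon=J/n\le\log2$. Since $\log(n/J)>\frac13$, the last three terms are $O_\tau(J\log(n/J))$.

It remains to bound $\gamma_P(V)$. Let $\mathbf z$ be the L-FIELD marginals of $P$. By (1), $P(V)P(\emptyset)\le e^{2\Delta(P)}\prod_iu(z_i)$. The function $\log u$ is concave, and its slope at $p_i$ is at most $1/\tau$ in absolute value. By Lemma 1,
$$\gamma_P(V)\le2\Delta(P)+\sum_i\log\frac{u(z_i)}{u(p_i)}\le2\Delta(P)+\frac{\|\mathbf z-\mathbf p\|_1}\tau\le\Big(2+\frac2\tau\Big)\Delta(P).$$

(b) Here $\tau=\frac12$ and $\gamma_P(V)=0$. Put $\ell=\log(n/k)$, which we may assume is large, and take $\rho=1/\ell$. Then $M=1+\log\ell$, and
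$$K\le\frac{k\log2}{\log2-h(1/\ell)}=k\Big(1+O\Big(\frac{\log\ell}\ell\Big)\Big).$$
Lemma 6 and (5) with $\varepsilon=k/n$ give $\mathbb E\,\gamma_{P_Y}(U)\le K\ell+4MJ+Mk$. Integrating Lemma 6 gives $\mathbb E\int_0^1g_{P_Y}\le K+4MJ$. Pinsker's inequality gives $\sum_i\mathbb E(q_i-\frac12)^2\le J/2$. Substituting into (7),
$$\mathbb E\,\Delta(P_Y)\le\tfrac12K\ell+O(kM^2)=\tfrac12k\ell+O(k\log^2\ell).\qquad\square$$

### C.2 The error of the MAP estimate

*Proof of Lemma 2.* Draw $\mathbf S_1,\mathbf S_2,\mathbf S_3$ independently from $\mu$, and let $T_j$ consist of the elements that lie in at least $j$ of them. Three replacements of a pair by its union and intersection turn the three samples into $T_1,T_2,T_3$. Hence $\prod_j\mu(T_j)\ge\prod_j\mu(\mathbf S_j)$. Gibbs' inequality gives $\mathbb E\log\mu(T_j)\le-\mathbb H[T_j]$. Consequently,
$$\log\max_A\mu(A)\ge\mathbb E\log\mu(T_2)\ge\mathbb H[T_1]+\mathbb H[T_3]-\mathbb H[\mathbf S_1,\mathbf S_2,\mathbf S_3]\ge-\mathbb H[\mathbf S_1,\mathbf S_2,\mathbf S_3\mid T_1,T_3].$$
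Given $T_1$ and $T_3$, the triple has at most $6^{|T_1\setminus T_3|}$ possible values. Finally, $i\in T_1\setminus T_3$ has probability $1-q_i^3-(1-q_i)^3=3u(q_i)$. $\square$

*Proof of Theorem 4.* Fix an outcome, with posterior $\mu$ and mode $\hat A$, and let $t>0$. The map $A\mapsto(A\cup\hat A,A\cap\hat A)$ is injective, so
$$\mu(\hat A)\,\mathbb E_\mu e^{t|\mathbf S\triangle\hat A|}\le\sum_A\mu(A\cup\hat A)e^{t|A\cup\hat A|}\,\mu(A\cap\hat A)e^{-t|A\cap\hat A|}\le\mathbb E_\mu e^{t|\mathbf S|}\;\mathbb E_\mu e^{-t|\mathbf S|}.$$
Take logarithms, average over $Y$, and apply Jensen's inequality on both sides:
$$t\,\mathbb E|\mathbf S\triangle\hat A|\le-\mathbb E\log P_Y(\hat A)+\log\mathbb E_Pe^{t|\mathbf S|}+\log\mathbb E_Pe^{-t|\mathbf S|}.$$
By Lemma 2 and $u(q)\le\min(q,1-q)$, the first term on the right is at most $3n\delta\log6$. By Hoeffding's lemma, the other two sum to at most $nt^2/4$. Divide by $nt$ and take the infimum over $t$. $\square$

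## D Proofs for the extremal examples

*Proof of Proposition 1.* **(a)** Take disjoint pairs $(a_j,b_j)$ for $j=1,\dots,k-1$. Independently, pair $j$ fires with probability
$$t_j(A)=\tfrac25\cdot2^{[a_j\in A]-[b_j\in A]}.$$
Report the first pair that fires, or that none does. The function $t_j$ is log-modular, and $1-t_j$ is log-supermodular because $\frac35\cdot\frac35\ge\frac15\cdot\frac45$. Every likelihood is a positive product of such factors. The probability of outcome $j$ depends on both $a_j$ and $b_j$.

**(b)** Let $n=2$, $\xi_i=2[i\in A]-1$ and $\eta\in(0,1)$. Define three outcomes by
$$W(\pm\mid A)=\frac{(1\pm\eta\xi_1)(1\mp\eta\xi_2)}{2(1+\eta^2)},\qquad W(0\mid A)=\frac{\eta^2(1+\xi_1\xi_2)}{1+\eta^2}.$$
These functions are log-supermodular and sum to one. The outcomes $\pm$ give product posteriors, and the outcome $0$ gives the uniform law on $\{\emptyset,V\}$. Thus
$$I-J=\frac{\eta^2\log2}{1+\eta^2},\qquad J=\frac{2\,\mathrm{kl}(\frac{1+\eta}2\|\frac12)}{1+\eta^2}.$$
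As $\eta\to0$ we have $J\sim\eta^2$, so $I/J\to1+\log2$.

**(c)** Let $D$ be a set of $k$ dummy items, and report a uniformly random $k$-subset of $A\cup D$:
$$W(y\mid A)=[y\subseteq A\cup D]\Big/\binom{|A|+k}k.$$
This is conjugate because $a\mapsto\log\binom{a+k}k$ is concave. For a uniformly random subset $B$ of an $m$-element set,
$$\mathbb E\binom{|B|+k}k^{-1}=2^{-m}\binom{m+k}k^{-1}\sum_{a=0}^m\binom{m+k}{a+k}\le2^k\binom{m+k}k^{-1}.\tag{11}$$
By Jensen's inequality and (11) with $m=n$,
$$I=\mathbb H[Y]-\mathbb H[Y\mid\mathbf S]\le\log\binom{n+k}k-\mathbb E\log\binom{|\mathbf S|+k}k\le k\log2.$$

Fix $y$, and put $A_0=y\cap V$, $d=|A_0|\le k$ and $m=n-d$. For $B\subseteq V\setminus A_0$,
$$P_y(A_0\cup B)=\frac{2^{-m}}\zeta\binom{|B|+d+k}k^{-1},$$
where (11) bounds the normalizer by $\zeta\le2^k/\binom nk$. Every product distribution satisfies $Q(A_0)Q(V)\le4^{-m}$. Therefore
$$e^{2\Delta(P_y)}\ge4^mP_y(A_0)P_y(V)\ge\frac{\binom nk^2}{4^k\binom{2k}k\binom{n+k}k}\ge\frac{(n/k)^{2k}}{16^k(2en/k)^k}\ge\Big(\frac n{87k}\Big)^k.$$

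**(d)** Start with the following product channel $w$. Each element is flagged with probability $\alpha$, and the membership of each flagged element is flipped with probability $\alpha$. The output $y=(T,B)$ consists of the flagged set and the resulting set. The function $w(y\mid\cdot)$ is log-modular on the interval $[B\setminus T,B\cup T]$, vanishes elsewhere, and is largest at $B$. Summing coordinate by coordinate gives
$$N(A):=2\sum_{(T,B):\,B\cup T=A}w\big((T,B)\mid B\big)=2(1-\alpha)^n(1+2\alpha)^{|A|}.$$
Define
$$W(y\mid A)=\tfrac12w(y\mid A)+w(y\mid B)\,[A=B\cup T]\,[N(A)\le1].\tag{12}$$
These numbers sum to at most one for each $A$. With the remaining probability, reveal $A$ through a separate outcome. Point masses are log-supermodular, and raising the value at the top of the supporting interval preserves log-supermodularity. Hence $W$ is conjugate.

The second term of (12) has total probability at most $\frac12\mathbb E\,N(\mathbf S)=(1-\alpha^2)^n$. Guessing $B$, or $A$ when it is revealed, therefore shows that $\delta\le\alpha^2/2+o(1)$.

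The first term has total probability $\frac12$. Under it, $B\cup T=\mathbf S\cup T$ contains each element independently with probability $(1+\alpha)/2$. So, in probability,
$$\tfrac1n\log N(B\cup T)\to\tfrac{1-\alpha}2\log(1-\alpha)+\tfrac{1+\alpha}2\log(1+\alpha-2\alpha^2)\le-\alpha^3,$$
using $\log(1+x)\le x$. With conditional probability $1-o(1)$, we thus have $N(B\cup T)\le1$, and $B\cup T$ is the unique mode. It differs from $\mathbf S$ on $T\setminus\mathbf S$, whose size is $(\alpha/2+o(1))n$ in probability. The expected fraction of MAP errors is therefore at least $\alpha/4-o(1)$. $\square$

*Proof of Proposition 2.* The noisy-OR likelihoods $2^{-|A|}$ and $1-2^{-|A|}$ are log-concave in $|A|$, hence log-submodular. They depend on every element.

For the second model, report the orbit of $A$ under cyclic shifts of $V$. All sets in an orbit have the same size, so an orbit contains both $A\cup B$ and $A\cap B$ only if $A=B$. Its indicator is therefore log-submodular. The posterior is uniform on at most $n$ sets, so $I\ge n\log2-\log n$. All its marginals equal $|\mathbf S|/n$, so
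$$J\le4n\,\mathbb E\big(|\mathbf S|/n-\tfrac12\big)^2=1.$$
Finally, every $\mu$ satisfies $\Delta(\mu)\ge\min_{Q\text{ product}}\mathbb{KL}(\mu\|Q)=\mathrm{TC}(\mu)$. Hence $\mathbb E\,\Delta(P_Y)\ge I-J$. $\square$
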